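# Categorical Bundling Is Pareto Dominant under Knightian Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers several goods to one additive buyer. She knows only that the distributions of category values lie in a convex, compact set with finite means. We show that every mechanism, optimal or not, can be replaced by one that sells each category as a separate bundle, possibly with a lump-sum rebate, so that no buyer type is worse off and worst-case revenue does not fall. When the mean and a convex dispersion moment of each category are known, we find the entire Pareto frontier, and the best and worst robustly optimal mechanisms for the buyer. For compact, additively separable screening problems, we characterize the convex, compact ambiguity sets under which separate screening is Pareto dominant for all continuous preferences.

## 1 Introduction

Can a seller who doubts her model of demand treat some customers better without weakening her revenue guarantee? The robust theory of multiproduct pricing has concentrated on the guarantee itself. Carroll (2017) shows that separate sales maximize it when only the marginal distributions of values are known. Che and Zhong (2021) let the seller know about the total value of each category in a partition $\mathcal K$ of the goods. She then does best with *$\mathcal K$-bundled sales*, which sell each category as its own bundle.

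These results locate one optimum. They leave room for more elaborate menus when the seller must match a rival's offer, keep existing subscribers as well off as before, or satisfy a regulator. Such requirements need not respect the categories. Bayesian analysis also suggests that linking goods helps both sides: with independent, smoothly distributed values, a small bundle discount off monopoly prices raises profit and harms no buyer (see McAfee, McMillan and Whinston, 1989).

Our main result, Theorem 1, reaches the opposite conclusion. Suppose the seller's knowledge concerns only the distributions of category values, and is convex and compact with finite means. Then **every mechanism is Pareto dominated by $\mathcal K$-bundled sales with a lump-sum rebate**. The replacement gives every buyer type weakly more utility and guarantees weakly more revenue. It does not raise the highest payment, and it is deterministic if the original mechanism is.

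The proof connects robust pricing with competitive screening. A revenue guarantee is certified by a floor on payments that is additive across categories. If we read the floor as the cost of serving each type, there is a mechanism that is best for all types among those that lose money on none. Our key step shows that this mechanism splits across categories whenever the floor does.

Theorem 2 asks whether $\mathcal K$-bundling is necessary for revenue alone. Che and Zhong rule out certain other partitions, and we compare with all mechanisms. If each category has a known positive density and a unique monopoly price, posting these prices is essentially the only robust optimum. Under moment conditions with two or more categories, separation is not necessary: a menu that ties all categories together is also robustly optimal. That menu is the worst robust optimum for every buyer type, and Che and Zhong's mechanism is the best.

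Two extensions follow. Theorem 3 finds the whole Pareto frontier when category means and dispersions are known. Theorem 4 treats compact, additively separable screening problems. Among convex, compact ambiguity sets, separate screening is dominant for all continuous preferences exactly when the ambiguity is Knightian in Che and Zhong's sense.

The closest antecedents are Carroll (2017), Gravin and Lu (2018), and Che and Zhong (2021). Carroll constructs a worst-case distribution from generalized virtual values. Gravin and Lu use the dual of nature's problem, which is our payment floor, and extend separation to a buyer with a known budget. Floors also appear in Carrasco et al. (2018). Under our regularity assumptions, Theorems 1 and 4 imply the separation theorems of Carroll and of Gravin and Lu, and Che and Zhong's Theorem 4 with unrestricted item means. Deb and Roesler (2024) study which *information* is best for the buyer. Kambhampati (2026) refines the max-min criterion from the seller's side.

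Several ingredients are borrowed. The best mechanism above a floor is the analogue of the allocation in Rothschild and Stiglitz (1976) and Maskin and Tirole (1992), and we use their idea of skimming profitable types. We use the discounting device found in Balcan et al. (2008) and Madarász and Prat (2017). Our tied menu resembles the one-dimensional mechanisms of Brooks and Du (2024). Laroque (2005) and Kaplow (2006) similarly strengthen an optimality theorem, that of Atkinson and Stiglitz, to a Pareto comparison.

Section 2 presents the model. Section 3 establishes dominance, Section 4 studies necessity, and Sections 5 and 6 give the extensions. Section 7 concludes, and the Appendix contains the proofs.

## 2 Model

A seller has $n$ goods, which she values at zero. The buyer has additive, quasilinear utility and private values $v\in\mathbb R^n_+$. The goods are partitioned into categories $K\in\mathcal K$. Write $v_K=\sum_{i\in K}v_i$, and let $F_K$ be the distribution of $v_K$ when $v\sim F$.

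**Ambiguity sets.** Following Che and Zhong, an ambiguity set is *$\mathcal K$-Knightian* if it has the form
$$\mathcal F=\{F\in\Delta(\mathbb R_+^n):(F_K)_{K\in\mathcal K}\in\mathcal D\}.$$
We call it *regular* if $\mathcal D$ is nonempty, convex and weakly compact, and its members have finite means. Known category distributions with finite means are one example.

**Feasible mechanisms.** A mechanism $M=(q,t)$ consists of Borel maps $q:\mathbb R_+^n\to[0,1]^n$ and $t:\mathbb R^n_+\to\mathbb R$ such that
$$u(v):=v\cdot q(v)-t(v)\ \ge\ \max\{0,\ v\cdot q(v')-t(v')\}\quad\text{for all }v,v'.$$
The utility $u$ is convex. We call $u(0)$ the *rebate*. Since $t\ge t(0)=-u(0)$, payments are nonnegative exactly when there is no rebate. A mechanism is *deterministic* if $q$ takes values in $\{0,1\}^n$.

**$\mathcal K$-bundled sales.** Such a mechanism pays a rebate $r\ge0$ and offers each category at a random price $P_K\in[0,\infty]$ with cdf $G_K$. Thus $q_i(v)=G_K(v_K)$ for $i\in K$, and
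$$t(v)=-r+\sum_K\mathbb E\big[P_K\mathbf 1\{P_K\le v_K\}\big],\qquad u(v)=r+\sum_K\mathbb E(v_K-P_K)^+ .$$

**Solution concepts.** Let $R(M,F)=\int t\,dF$. The *guarantee* of $M$ is $\underline R(M)=\inf_{F\in\mathcal F}R(M,F)$. A mechanism is *robustly optimal* if it attains $R^*=\sup_M\underline R(M)$. We say that $\hat M$ *dominates* $M$ if
$$\hat u(v)\ge u(v)\ \text{ for every }v\qquad\text{and}\qquad \underline R(\hat M)\ge\underline R(M).$$
A mechanism is *robustly efficient* if every mechanism that dominates it has the same utility function and guarantee.

**Moment conditions.** Let $\phi_K:\mathbb R_+\to\mathbb R_+$ be twice differentiable, with $\phi_K''$ bounded below by a positive constant. Under *category moments*, $\mathcal F$ consists of all $F$ with
$$\mathbb E_F[v_K]=m_K>0,\qquad \mathbb E_F[\phi_K(v_K)]=s_K>\phi_K(m_K)\qquad\text{for all }K.$$
Under *item moments*, the seller also knows each $\mathbb E_F[v_i]=m_i>0$.

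Let $Y$ have cdf $1-1/y$ on $[1,\infty)$. For $0<a<b$, define the density
$$g_K(p;a,b)=\lambda_K(a,b)\,\frac{\phi_K'(b)-\phi_K'(p)}{p},\qquad p\in[a,b],\tag{1}$$
where $\lambda_K(a,b)$ is the normalizing constant. We use the following facts from Che and Zhong (2021, Theorem 1, its proof, and Corollary 4). They hold under either kind of moments.

- There is a unique pair $0<\alpha_K<\beta_K$ for which $\min\{\alpha_KY,\beta_K\}$ has moments $(m_K,s_K)$.
- The $\mathcal K$-bundled sales mechanism $M^*$ with no rebate and price densities $g_K(\cdot\,;\alpha_K,\beta_K)$ is robustly optimal, and $R^*=\sum_K\alpha_K$.
- $R^*$ is differentiable in the moments. With $\lambda_K^*=\lambda_K(\alpha_K,\beta_K)$,
$$\partial R^*/\partial m_K=\lambda_K^*\phi_K'(\beta_K),\qquad \partial R^*/\partial s_K=-\lambda^*_K.\tag{2}$$

**Example 1.** There are two goods, each its own category. Each value is uniform on $[0,1]$, and their correlation is unknown. A promotion lets the buyer take either good for free and add the other for $1/4$. He pays with probability at least $1/2$, with equality when $v_2=1-v_1$. The guarantee is therefore $1/8$.

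### 2.1 Discussion of the model

**Rebates.** Che and Zhong require nonnegative payments. This makes no difference to revenue maximization, but it matters for dominance. In Example 1, separate sales without a rebate can match the utility of types $(1,0)$ and $(0,1)$ only by giving both goods away.

**Item means.** Dominance over all mechanisms can fail if item means are known. Suppose one category has two goods, $v_1+v_2=1$ surely, and $\mathbb E[v_1]=0.9$. Giving away good 2 and pricing good 1 at $1/2$ guarantees at least $0.4$. Pure bundling that matches the utility of type $(0,1)$ earns at most zero. Our comparison of robustly *optimal* mechanisms under moment conditions does allow known item means.

## 3 Pareto Dominance of $\mathcal K$-Bundled Sales

**Theorem 1.** *Let $\mathcal F$ be a regular $\mathcal K$-Knightian ambiguity set. Every mechanism $M$ is dominated by a $\mathcal K$-bundled sales mechanism $\hat M$, possibly with a rebate, that satisfies $\sup\hat t\le\sup t$. If $M$ is deterministic, $\hat M$ can be chosen deterministic.*

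*Proof.* See Appendix A.3. ∎

We describe the two steps of the construction using Example 1.

**Construction of a floor.** A *floor* is a function $\ell(v)=\sum_K\ell_K(v_K)$ with each $\ell_K$ real-valued and bounded above. A mechanism *covers* $\ell$ if $t\ge\ell$. The expectation of a floor depends only on the category distributions. Conversely, after an arbitrarily small discount, any mechanism covers a floor that nearly certifies its guarantee. The promotion covers
$$\ell(v)=\tfrac14\mathbf 1\{v_1\ge\tfrac14\}+\tfrac14\mathbf 1\{v_2\ge\tfrac14\}-\tfrac14,$$
whose expectation is $1/8$ under every $F\in\mathcal F$.

**Construction of $\hat M$.** Payments above the floor are not needed for the guarantee, so we give the buyer as much as the floor permits.

**Proposition 1.** *If some mechanism covers a floor $\ell$, there is a $\mathcal K$-bundled sales mechanism $M^\ell$ with $\ell\le t^\ell\le\sup\ell$ that every type weakly prefers to every mechanism covering $\ell$. The same holds within the class of deterministic mechanisms.*

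*Proof.* See Appendix A.2. ∎

In the example, the seller pays a rebate of $1/4$ and prices each good at $1/4$. Revenue is $1/8$ under every correlation. Types with both values below $1/4$ gain strictly, and all others are indifferent.

To see why linking categories cannot do better, hold fixed the buyer's values for all categories but one. The mechanism then induces a menu for the remaining category. Compare this menu with the best one that covers that category's floor, and raise its prices until it attracts only the types who like it most. These types cannot all pay at least the floor, since adding the menu would then improve on the best one. So this category yields no spare revenue with which to subsidize the others.

### 3.1 Implications of Theorem 1

**Corollary 1.** *Let $\mathcal F$ be regular and $\mathcal K$-Knightian. Consider any objective that is nondecreasing in $u$ and $\underline R$, under constraints $u\ge u_0$ and $\underline R\ge R_0$ for an arbitrary function $u_0$. There is no loss in restricting attention to $\mathcal K$-bundled sales with a rebate.*

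The function $u_0$ may be the utility from a rival's mixed-bundling menu or from a legacy tariff. Neither $u_0$ nor the objective need be separable across categories.

**Corollary 2.** *Let $\mathcal F$ be regular and $\mathcal K$-Knightian. In maximizing the guarantee, there is no loss in restricting attention to $\mathcal K$-bundled sales without a rebate. This remains true if mechanisms must be deterministic, or if instead payments must lie in $[0,B]$ for some $B>0$.*

*Proof.* Apply Theorem 1 and remove the rebate $r$. In the budget case, also offer each category only with probability $B/(B+r)$. A gross payment $y\le B+r$ then becomes $By/(B+r)$, which lies between $y-r$ and $B$. ∎

## 4 Necessity of $\mathcal K$-Bundled Sales

We now describe the robustly optimal mechanisms. Under moment conditions, define the floor $\ell^*$ by
$$\ell_K^*(z)=\lambda_K^*\big[\phi_K'(\beta_K)(z-\alpha_K)-\phi_K(z)+\phi_K(\alpha_K)\big].$$
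Let $G_K^*$ be the price cdfs of $M^*$, let $z_K(y)=\min\{\alpha_Ky,\beta_K\}$, and let $\bar y=\max_K\beta_K/\alpha_K$. The *tiered mechanism* $M^\circ$ offers tiers $y\in[1,\bar y]$. Tier $y$ delivers each category $K$ with probability $G_K^*(z_K(y))$ and costs
$$\tau(y)=\sum_K\ell_K^*(z_K(y)).$$
Tier 1 is the null trade. The buyer takes the highest of his favorite tiers.

**Theorem 2.**

1. *Suppose the seller knows exactly the distributions $F_K$, and nothing else. Suppose each has a finite mean and a density that is positive on an interval $(0,\bar z_K)$, possibly unbounded, and zero elsewhere. Suppose also that $p(1-F_K(p))$ has a unique maximizer $p_K$. Then every robustly optimal mechanism has $u(v)=\sum_K(v_K-p_K)^+$.*
2. *Under category moments or item moments, a mechanism is robustly optimal if and only if it covers $\ell^*$. Both $M^\circ$ and $M^*$ are robustly optimal, and every robustly optimal mechanism satisfies*
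$$u^\circ(v)\le u(v)\le u^*(v)\qquad\text{for all }v.$$
*The two bounds coincide if and only if there is a single category.*

*Proof.* See Appendix A.5. ∎

Utility determines the allocation and payment almost everywhere. So the optimum is essentially unique in part 1, and in part 2 with one category.

**Why is separation unnecessary under moment conditions?** The tiers are exactly the options of $M^*$ that are bought under Che and Zhong's worst-case distribution. Deleting the other options forces a buyer who wants one category to pay for some of every category. It does not lower the guarantee. Because $\ell^*$ is concave, a buyer whose tier costs less than $\ell^*(v)$ always wants to upgrade.

**What distinguishes $M^*$?** It is the best mechanism covering $\ell^*$. Every robust optimum with a different utility function has the same guarantee, helps no type, and harms an open set of types.

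## 5 Robust Efficiency under Moment Conditions

Call a $\mathcal K$-bundled sales mechanism *standard* if each category is either free or priced with a density $g_K(\cdot\,;a_K,b_K)$ from (1). The rebate is arbitrary. Define the compact set
$$C_K(a,b)=\operatorname{conv}\Big\{\big(\mathbb E\min\{zY,b\},\ \mathbb E\,\phi_K(\min\{zY,b\})\big):z\in[a,b]\Big\}.$$
For $\phi_K(z)=z^2$, it is the convex hull of the arc $z\mapsto(z+z\log(b/z),\,2bz-z^2)$.

**Theorem 3.** *Assume category moments.*

1. *Every mechanism is dominated by a standard mechanism.*
2. *A mechanism is robustly efficient if and only if it has the utility function of a standard mechanism in which $(m_K,s_K)\in C_K(a_K,b_K)$ for every priced category.*

*Proof.* See Appendix A.6. ∎

The frontier thus has at most $2|\mathcal K|+1$ parameters, although utility is compared at a continuum of types. The price density that Che and Zhong derive for a revenue maximizer serves every designer with a monotone objective. Only its endpoints, the rebate and the set of free categories change.

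The condition in part 2 says that some mixture of the truncated Pareto variables $\min\{zY,b_K\}$ has the known moments. The mixing distribution of $z$ acts as a system of welfare weights. For $M^*$, all weight falls on $z=\alpha_K$, a type who receives no surplus.

## 6 General Screening Problems

Fix compact metric spaces $\Theta_1,\dots,\Theta_k$, and let $\Theta=\prod_j\Theta_j$. An *environment* specifies compact metric allocation sets $X_j$ and continuous functions $w_j:X_j\times\Theta_j\to\mathbb R$. The agent's payoff is $\sum_jw_j(x_j,\theta_j)-t$, and the principal's is $t$. The sets $X_j$ may or may not include lotteries.

Here a mechanism is a Borel, incentive compatible map $\theta\mapsto(x(\theta),t(\theta))$. We omit participation constraints, since a dominating mechanism inherits any that the original satisfies. A mechanism is *separate* if it runs one mechanism for each component and adds the payments. Dominance is defined as before.

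**Theorem 4.** *Let $\mathcal F\subset\Delta(\Theta)$ be nonempty, convex and weakly compact. The following are equivalent.*

1. *$\mathcal F$ is Knightian: it contains every distribution that has the same marginals as one of its members.*
2. *In every environment, every mechanism is dominated by a separate mechanism.*

*Proof.* See Appendix A.7. ∎

As an application, consider couples with utility linear in joint consumption and additive effort costs, with skills and earnings in compact sets. With a known skill distribution, redistribution can call for joint taxation (Kleven, Kreiner and Saez, 2009). Suppose instead that the government knows only each spouse's skill distribution and must meet its budget under every correlation. Then any joint tax schedule can be replaced by individual schedules that meet the budget and leave no couple worse off.

## 7 Concluding Remarks

Under regular Knightian ambiguity, the seller's knowledge determines how goods should be grouped. Her obligations to buyers affect only the prices and the rebate. The improvement for the seller concerns her guarantee, so revenue may fall under a particular distribution.

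Our argument uses a single buyer and quasilinear utility. With several buyers competing for scarce goods, two feasible mechanisms cannot in general be merged by letting each type take his better offer. We do not know whether a version of Theorem 1 holds there.

## A Appendix: Proofs

### A.1 Floors in abstract screening problems

A *problem* consists of a compact metric space $X$, a set $\Theta$, and a payoff $w(x,\theta)$ that is continuous in $x$. A *rule* is an incentive compatible map $(x,t):\Theta\to X\times\mathbb R$. We require neither measurability nor participation.

Let $\ell:\Theta\to\mathbb R$ have $\bar\ell:=\sup\ell<\infty$. Define $U^\ell(\theta)$ as the supremum of type $\theta$'s utility over rules with $t\ge\ell$, and let $W(\theta)=\max_xw(x,\theta)$. Offering every allocation at price $\bar\ell$ covers $\ell$, so
$$W-\bar\ell\le U^\ell\le W-\ell.\tag{3}$$

**Lemma A.1.** *$U^\ell$ is the utility function of a rule with $\ell\le t\le\bar\ell$.*

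*Proof.* Call an option $(x,p)$ *harmless* if $w(x,\cdot)-p\le U^\ell$. Harmless options form a closed set. They include every option used by a covering rule and, by (3), every $(x,\bar\ell)$.

Fix $\theta$, and take covering rules whose options $(x_j,p_j)$ for $\theta$ give utility tending to $U^\ell(\theta)$. The options $(x_j,\min\{p_j,\bar\ell\})$ are harmless and lie in the compact set $X\times[\ell(\theta),\bar\ell]$. Assign a limit point to $\theta$. It is harmless and gives $\theta$ utility $U^\ell(\theta)$. Since all assigned options are harmless, the assignment is incentive compatible. ∎

**Lemma A.2.** *Let a rule have payment $t$ and utility $u$, with $d:=\sup(u-U^\ell)<\infty$. For every $\varepsilon>0$ there is a type $\theta$ with*
$$u(\theta)-U^\ell(\theta)\ge d-\varepsilon\qquad\text{and}\qquad t(\theta)+d-\varepsilon<\ell(\theta).$$

*Proof.* Suppose not, and add $d-\varepsilon$ to all payments of the rule. Give types with $u-d+\varepsilon\ge U^\ell$ their options in this shifted rule, and give the others their options from Lemma A.1. Each type receives his best option from the two rules, so the result is a rule. It covers $\ell$ by supposition. Its utility $\max\{U^\ell,u-d+\varepsilon\}$ exceeds $U^\ell$ somewhere, a contradiction. ∎

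**Lemma A.3.** *Consider a product of $k$ problems, with payoff $\sum_jw_j(x_j,\theta_j)$. If $\ell(\theta)=\sum_j\ell_j(\theta_j)$ with each $\ell_j$ bounded, then $U^\ell(\theta)=\sum_jU^{\ell_j}(\theta_j)$.*

*Proof.* Running the rules of Lemma A.1 side by side gives "$\ge$". For "$\le$", it suffices by induction to take $k=2$. Let $(x_1,x_2,t)$ cover $\ell$ and have utility $u$. Define
$$u_1(\theta_1)=\sup_{\theta_2}\big[u(\theta_1,\theta_2)-U^{\ell_2}(\theta_2)\big],$$
which is finite by (3). It suffices to show that $u_1$ is the utility of a rule covering $\ell_1$, since then $u_1\le U^{\ell_1}$.

Fix $\theta_1$ and $\varepsilon>0$. The map
$$\theta_2\mapsto\big(x_2(\theta_1,\theta_2),\ t(\theta_1,\theta_2)-w_1(x_1(\theta_1,\theta_2),\theta_1)\big)$$
is a rule for the second problem with utility $u(\theta_1,\cdot)$. Apply Lemma A.2, where $d=u_1(\theta_1)$. Let $\theta_2$ be the type it provides, and let $x^\varepsilon=x_1(\theta_1,\theta_2)$. The lemma's second inequality gives
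$$w_1(x^\varepsilon,\theta_1)-u_1(\theta_1)>t(\theta_1,\theta_2)-\ell_2(\theta_2)-\varepsilon\ge\ell_1(\theta_1)-\varepsilon.\tag{4}$$
Any type $(\theta_1',\theta_2)$ can report $(\theta_1,\theta_2)$. With the lemma's first inequality, this gives
$$u_1(\theta_1')\ge u(\theta_1',\theta_2)-U^{\ell_2}(\theta_2)\ge u_1(\theta_1)-\varepsilon+w_1(x^\varepsilon,\theta_1')-w_1(x^\varepsilon,\theta_1).\tag{5}$$

Let $\hat x(\theta_1)$ be a limit point of $x^\varepsilon$ as $\varepsilon\to0$, and set $\hat t(\theta_1)=w_1(\hat x(\theta_1),\theta_1)-u_1(\theta_1)$. By (5), $(\hat x,\hat t)$ is a rule with utility $u_1$. By (4), it covers $\ell_1$. ∎

### A.2 Proof of Proposition 1

The *one-good problem* has $\Theta=\mathbb R_+$, $w(x,z)=xz$ and $X=[0,1]$. In the deterministic case take $X=\{0,1\}$. Apply Lemma A.1 to each $\ell_K$. The resulting allocation is nondecreasing. Replacing it by its right limit preserves utility and keeps payments in $[\ell_K(z),\bar\ell_K]$. The allocation is then the cdf of a price in $[0,\infty]$. By the envelope formula, the rule is this random price plus a fixed fee.

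Let $M^\ell$ combine these rules. It remains to show that any mechanism covering $\ell$ satisfies
$$u(v)\le u^\ell(v):=\sum_KU^{\ell_K}(v_K).\tag{6}$$
At $v=0$, this also shows that the rebate of $M^\ell$ is nonnegative.

For $c\ge u(0)+\sum_K|\bar\ell_K|$, the mechanism still covers the floor with components $\max\{\ell_K,-c\}$. Raising $\ell_K$ can only lower $U^{\ell_K}$, so we may assume that each $\ell_K$ is bounded.

Choose one good $i_K$ in each category, and let $e_i$ denote the unit vectors. On types $\sum_Kz_Ke_{i_K}$, the mechanism is a rule for the product of the one-good problems. Lemma A.3 gives (6) for these types. Every $v$ is a convex combination of such types with the same category totals: draw $i_K=i$ with probability $v_i/v_K$, or arbitrarily if $v_K=0$. Convexity of $u$ now gives (6) for all $v$. ∎

### A.3 Proof of Theorem 1

We need a version of Kantorovich duality.

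**Lemma A.4.** *Let $Z=\prod_jZ_j$ be a finite product of compact metric spaces, and let $\mathcal D\subset\prod_j\Delta(Z_j)$ be nonempty, convex and compact. Let $\mathcal H$ be the set of distributions with marginals in $\mathcal D$. If $h\ge0$ is lower semicontinuous and $c<\inf_{\mathcal H}\int h\,dH$, there are continuous $\ell_j$ such that $\ell=\sum_j\ell_j\le h$ and $\int\ell\,dH\ge c$ for all $H\in\mathcal H$.*

*Proof.* Write $h$ as an increasing limit of continuous functions $h_i$. The compact sets $\{H\in\mathcal H:\int h_i\,dH\le c\}$ decrease to the empty set, so one of them is empty. We may therefore take $h$ continuous. For $H\in\Delta(Z)$ and continuous $(\ell_j)$, let
$$L(H,\ell)=\int(h-\ell)\,dH+\min_{(F_j)\in\mathcal D}\sum_j\int\ell_j\,dF_j .$$
This is continuous and affine in $H$, and continuous and concave in $(\ell_j)$. By the separation theorem, $\sup_\ell L(H,\ell)$ equals $\int h\,dH$ on $\mathcal H$ and $+\infty$ elsewhere. Sion's (1958) minimax theorem yields $\ell$ with $\min_HL(H,\ell)>c$. Add the constant $\min(h-\ell)$ to $\ell_1$. ∎

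We may remove the rebate of $M$ and restore it at the end, so assume $t\ge0$. The guarantee $\underline R(M)$ is finite because $t(v)\le\sum_iv_i$.

**Step 1: discounting.** Let $\mathcal A$ be the closure of the range of $(q,t)$, and fix $\varepsilon\in(0,1)$. Let $M_\varepsilon$ give each type a best option from $\{(x,(1-\varepsilon)p):(x,p)\in\mathcal A\}$, with Borel tie-breaking. Then $u_\varepsilon(v)=(1-\varepsilon)u(v/(1-\varepsilon))\ge u(v)$.

Suppose $v$ chooses the discounted version of $(x,p)$. For every $v'$,
$$v\cdot x-(1-\varepsilon)p\ge v\cdot q(v')-(1-\varepsilon)t(v'),\qquad v'\cdot q(v')-t(v')\ge v'\cdot x-p.$$
Adding these gives $p\ge t(v')-\|v-v'\|_1/\varepsilon$. Hence $t_\varepsilon\ge(1-\varepsilon)f$, where
$$f(v)=\sup_{v'}\big[t(v')-\|v-v'\|_1/\varepsilon\big]$$
is finite, Lipschitz and at least $t$.

**Step 2: a floor.** For $z\in\mathbb R_+^{\mathcal K}$, let $h(z)=(1-\varepsilon)\min\{f(v):v_K=z_K\text{ for all }K\}$. This function is continuous and has a Borel minimizer. Any $H$ with marginals in $\mathcal D$ lifts through that minimizer to a member of $\mathcal F$, so $\int h\,dH\ge(1-\varepsilon)\underline R(M)$.

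Extend $h$ by zero to the compact space $[0,\infty]^{\mathcal K}$. The extension is lower semicontinuous. Lemma A.4 gives a bounded continuous floor $\ell^\varepsilon\le t_\varepsilon$ with
$$\int\ell^\varepsilon\,dF\ge(1-\varepsilon)\underline R(M)-\varepsilon\qquad\text{for all }F\in\mathcal F.\tag{7}$$
Proposition 1 gives a $\mathcal K$-bundled sales mechanism $\hat M^\varepsilon$ with $\hat u^\varepsilon\ge u_\varepsilon\ge u$ and $\ell^\varepsilon\le\hat t^\varepsilon\le\sup t$. It is deterministic if $M$ is.

**Step 3: the limit.** By (7), the rebates of $\hat M^\varepsilon$ are at most $1+\mathbb E_F\sum_iv_i$ for any fixed $F\in\mathcal F$. Along a sequence $\varepsilon\to0$, the rebates converge and the prices converge in distribution on $[0,\infty]$. Let $\hat M$ use the limits.

The function $p\mapsto(z-p)^+$ is continuous, so $\hat u^\varepsilon\to\hat u$ and $\hat u\ge u$. The function $p\mathbf 1\{p\le z\}$ is bounded and upper semicontinuous, so $\hat t\ge\limsup\hat t^\varepsilon$. Since $\hat t^\varepsilon\le\sum_iv_i$, Fatou's lemma and (7) give $\underline R(\hat M)\ge\underline R(M)$. The function $p\mathbf 1\{p<\infty\}$ is lower semicontinuous, so $\sup\hat t\le\liminf\sup\hat t^\varepsilon\le\sup t$. Finally, limits of deterministic prices are deterministic. ∎

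### A.4 Floors under moment conditions

Consider any one-good rule $(x,T)$ with utility $U$. For $0<z\le b$,
$$\mathbb E\,T(\min\{zY,b\})=z\,x(b)-U(z).\tag{8}$$
Indeed, $\min\{zY,b\}$ has density $z/p^2$ on $(z,b)$ and mass $z/b$ at $b$, while $(U(p)/p)'=T(p)/p^2$ almost everywhere.

Call $\ell_K(z)=c+\eta z-\lambda\phi_K(z)$ a *moment floor* if either $\lambda>0$, or $\lambda=0$ and $\eta\le0$. Let $b$ be its smallest maximizer on $\mathbb R_+$.

**Lemma A.5.** *If $b=0$, then $U^{\ell_K}(z)=z-\ell_K(0)$. If $b>0$, there is a unique $a\in(0,b)$ with $\lambda_K(a,b)=\lambda$, and $U^{\ell_K}$ is the utility from the price density $g_K(\cdot\,;a,b)$ with the fixed fee $\ell_K(a)$. In that case the payment equals $\ell_K$ exactly on $[a,b]$.*

*Proof.* If $b=0$, any covering rule has $\tilde U(z)\le\tilde U(0)+z\le z-\ell_K(0)$, and (3) gives the reverse inequality.

If $b>0$, then $\ell_K'(p)=\lambda(\phi_K'(b)-\phi_K'(p))$ with $\lambda>0$. The integral $\int_a^b\ell_K'(p)\,dp/p$ falls continuously and strictly from $\infty$ to $0$ as $a$ rises from $0$ to $b$. Setting it equal to one determines $a$.

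The proposed rule charges $\ell_K(z)$ on $[a,b]$, $\ell_K(a)$ below $a$ and $\ell_K(b)$ above $b$. So it covers $\ell_K$, with equality exactly on $[a,b]$. Let $U$ be its utility. By (8), any covering rule satisfies
$$\tilde U(z)\le z-\mathbb E\,\ell_K(\min\{zY,b\})=U(z)\qquad\text{for }z\in[a,b].\tag{9}$$
The inequality $\tilde U\le U$ extends to all $z$, because $U$ has slope $0$ below $a$ and slope $1$ above $b$. ∎

**Lemma A.6.** *Under either kind of moments, every mechanism $M$ has $t\ge\ell$ for some $\ell$ that is affine in the statistics with known expectations and satisfies $\int\ell\,dF=\underline R(M)$ on $\mathcal F$. Under category moments, $\ell$ is a sum of moment floors.*

*Proof.* Let $\gamma(\mu)$ be the infimum of $R(M,F)$ over distributions with moment vector $\mu$. This function is finite and convex on the convex set of attainable vectors. Every vector with positive means and $s_K>\phi_K(m_K)$ is attainable, so the known vector is interior. Take an affine function that supports $\gamma$ there. Evaluating it at the moments of the point mass at $v$ defines $\ell(v)\le t(v)$.

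Under category moments, $\ell(v)=\sum_K[c_K+\eta_Kv_K-\lambda_K\phi_K(v_K)]$. For $i\in K$, the function $q_i(ze_i)$ is nondecreasing in $z$, so $t(ze_i)/z=q_i(ze_i)-u(ze_i)/z\to0$ as $z\to\infty$. Hence $\limsup\ell_K(z)/z\le0$. Since $\phi_K(z)/z\to\infty$, each $\ell_K$ is a moment floor. ∎

### A.5 Proof of Theorem 2

**Part 1.** Among $\mathcal K$-bundled sales, the guarantee is uniquely maximized by posting the prices $p_K$ without a rebate. Call this mechanism $M^p$. Let $M$ be robustly optimal, so that it has no rebate, and apply Appendix A.3. The limit $\hat M$ must be $M^p$. Thus $u\le u^p$, and along the chosen sequence $\hat u^\varepsilon\to u^p$ and $u_\varepsilon\to u$.

Choose $F\in\mathcal F$ with positive density on $D=\{v\gg0:v_K<\bar z_K\text{ for all }K\}$. For instance, take independent totals and split each uniformly. By (7),
$$\int(\hat t^\varepsilon-t_\varepsilon)^+\,dF\le\int(\hat t^\varepsilon-\ell^\varepsilon)\,dF\le\varepsilon(R^*+1).$$
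When convex functions converge pointwise, their subgradients converge wherever the limit is differentiable (Rockafellar, 1970, Theorem 24.5). So $\hat t^\varepsilon\to t^p$ and $t_\varepsilon\to t$ almost everywhere. Fatou's lemma gives $t\ge t^p$ almost everywhere on $D$.

For almost every $v\in D$, the locally Lipschitz function $\rho\mapsto(u-u^p)(\rho v)/\rho$ therefore has derivative $(t-t^p)(\rho v)/\rho^2\ge0$ for almost all $\rho\in(0,1)$. It vanishes for small $\rho$, where $0\le u\le u^p=0$. Hence $u=u^p$ on $D$. Since $0<p_K<\bar z_K$, each affine piece of $u^p$ agrees with $u$ on an open set. Convexity of $u$ then gives $u\ge u^p$ everywhere.

**Part 2.** *The floor.* By (8) with $z=\alpha_K$ and $b=\beta_K$, we have $\int\ell^*dF=\sum_K\alpha_K=R^*$ on $\mathcal F$. So covering $\ell^*$ implies robust optimality.

Conversely, let $M$ be robustly optimal. The function $\gamma$ in Lemma A.6 is at most $R^*$, viewed as a function of the moments, with equality at the known vector. The slopes of the supporting affine function must therefore be those in (2). Thus $\ell$ and $\ell^*$ have the same slopes and expectation, and $\ell=\ell^*$. Lemma A.5 and (6) now give $u\le u^*$.

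*The lower bound.* Let $V_i(y)=z_K(y)/|K|$ for $i\in K$, and let $\delta(y)=(u^*-u)(V(y))\ge0$. This function is Lipschitz, and $\delta(1)=0$ because $u^*(V(1))=0$. For almost every $y$, each good satisfies either $yV_i'=V_i$, or $V_i'=0$ and $q_i^*=1$. The envelope formula gives
$$y\delta'=y\,V'\cdot(q^*-q)\le V\cdot(q^*-q)=\delta+t^*-t\le\delta,$$
where the last step uses $t\ge\ell^*=t^*$ at $V(y)$. So $\delta(y)/y$ is nonincreasing, and $\delta\equiv0$.

It follows that $q(V(y))$ is a subgradient of the differentiable function $u^*$ at the interior point $V(y)$. Hence $M$ and $M^*$ assign this type the same option, namely tier $y$. Since $M$ offers every tier, $u\ge u^\circ$.

*Optimality of $M^\circ$.* The derivative of $G_K^*(z_K(y))$ is $\ell_K^{*\prime}(z_K(y))/y$. This also holds when $z_K(y)=\beta_K$, where both sides vanish. Type $v$'s payoff from tier $y$ therefore has derivative
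$$\frac1y\sum_K\ell_K^{*\prime}(z_K(y))\big(v_K-z_K(y)\big)\ \ge\ \frac{\ell^*(v)-\tau(y)}{y},$$
by concavity of $\ell_K^*$. At an optimal $y<\bar y$ the derivative is nonpositive, so $\tau(y)\ge\ell^*(v)$. Also $\tau(\bar y)=\max\ell^*$. Hence $M^\circ$ covers $\ell^*$.

*Comparison of the bounds.* With one category, the tiers are all the options of $M^*$, so $u^\circ=u^*$. Otherwise, take a type with $v_K=\beta_K$ for one category and zero for the others. Tier 1 gives him $0<u^*(v)$. Every higher tier charges a positive amount for categories he does not value. So $u^\circ(v)<u^*(v)$. ∎

### A.6 Proof of Theorem 3

**Part 1.** Take the floor $\ell$ from Lemma A.6. By Proposition 1, $M^\ell$ dominates $M$. By Lemma A.5, it is standard.

**Part 2, necessity.** If $M$ is robustly efficient, then $u=u^\ell$. Suppose $M^\ell$ prices $K$ on $[a,b]$ and $(m_K,s_K)\notin C_K(a,b)$. By strict separation, there is a linear combination $\psi$ of $1$, $z$ and $\phi_K(z)$ that has positive expectation under the known moments and satisfies $\mathbb E\,\psi(\min\{zY,b\})<0$ for all $z\in[a,b]$.

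For small $\varepsilon>0$, the function $\hat\ell_K=\ell_K+\varepsilon\psi$ is a moment floor whose endpoints $(\hat a,\hat b)$ are close to $(a,b)$. By continuity, $\mathbb E\,\psi(\min\{zY,\hat b\})<0$ on $[\hat a,\hat b]$. For $z$ in that interval, (9) and (8) give
$$U^{\hat\ell_K}(z)=z-\mathbb E\,\hat\ell_K(\min\{zY,\hat b\})>z-\mathbb E\,\ell_K(\min\{zY,\hat b\})\ge U^{\ell_K}(z).$$
The slopes outside the interval extend this to all $z$. Replacing $\ell_K$ by $\hat\ell_K$ thus gives a mechanism with strictly higher utility and guarantee than $M$, a contradiction.

**Part 2, sufficiency.** The utility of a standard mechanism is differentiable along rays, so it determines $v\cdot q(v)$ and hence the payment. We may thus assume that $M$ is itself standard, with $u=\sum_KU_K$. Choose distributions $\nu_K$ and $F_K$ as follows.

- If $K$ is priced, choose $\nu_K$ on $[a_K,b_K]$ so that $\min\{ZY,b_K\}$ has the known moments when $Z\sim\nu_K$ is independent of $Y$. Let $F_K$ be its law. The support of $F_K$ is $[\underline z_K,b_K]$, where $\underline z_K=\min\operatorname{supp}\nu_K$. We have $\underline z_K<b_K$ because $s_K>\phi_K(m_K)$.
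- If $K$ is free, let $\nu_K=F_K$ have full support and the known moments. Such a law exists because the moment vector is interior.

Take $F$ with these marginals. The payment for each category lies above a moment floor and equals it on the support of $F_K$. Hence $\underline R(M)=R(M,F)$.

Suppose $\tilde M$ dominates $M$. Let $\hat\ell$ be its floor from Lemma A.6, and let $\hat M=M^{\hat\ell}$. Then $\hat u\ge\tilde u\ge u$. By moving constants between categories, we may assume $\Delta_K:=\hat U_K-U_K\ge0$ for all $K$. Using (8) for priced categories and $\hat T_K(z)\le z-\hat U_K(z)$ for free ones,
$$R(M,F)\le\int\hat\ell\,dF\le R(\hat M,F)\le R(M,F)-\sum_K\int\Delta_K\,d\nu_K .$$
So equality holds throughout, and $\Delta_K=0$ on the support of $\nu_K$. This gives $\Delta_K\equiv0$ for free categories.

For a priced category, equality also requires $\hat G_K(b_K)=1$ and $\hat T_K=\hat\ell_K$ on $[\underline z_K,b_K]$. By Lemma A.5, $\hat M$ either gives $K$ away or prices it on an interval $[\hat a,b_K]$ with the same upper endpoint. Set $\hat a=0$ in the first case.

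If $\hat a<a_K$, then (1) implies $\Delta_K'=\hat G_K-G_K>0$ on $(\hat a,b_K)$, so $\Delta_K$ is negative just left of $\underline z_K$. If $\hat a>a_K$, then $\Delta_K'<0$ on $(a_K,b_K)$, so $\Delta_K$ is negative just right of $\underline z_K$. Hence $\hat a=a_K$ and $\Delta_K\equiv0$. We conclude that $\tilde u=u$, and therefore $\tilde t=t$. ∎

### A.7 Proof of Theorem 4

**(1) implies (2).** Let $w=\sum_jw_j$. Payments under a rule differ by at most $2\max|w|$, so we may normalize $t\ge0$. Define the continuous pseudometric $\rho(\theta,\theta')=\max_x|w(x,\theta)-w(x,\theta')|$. Step 1 of Appendix A.3 applies with $2\rho$ in place of $\|v-v'\|_1$. It gives $u_\varepsilon\ge u$ and $t_\varepsilon\ge(1-\varepsilon)f$ for a continuous $f\ge t$.

Lemma A.4 gives a continuous floor $\ell^\varepsilon\le t_\varepsilon$ satisfying (7). Lemmas A.1 and A.3 give component rules with
$$\sum_jU_j^\varepsilon\ge u,\qquad \ell^\varepsilon\le\sum_jT_j^\varepsilon\le\sup t.$$
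Each $T_j^\varepsilon$ has oscillation at most $2\max|w_j|$, and by (7) their sum is at least $-1$ somewhere. After moving constants between components, all $T_j^\varepsilon$ are therefore uniformly bounded.

Along a sequence $\varepsilon\to0$, the closed ranges of the component rules converge in Hausdorff distance to compact menus $\mathcal A_j$. Give each $\theta_j$ a most expensive option among his best options in $\mathcal A_j$. The measurable maximum theorem provides a Borel choice. Utilities converge, so $\sum_jU_j\ge u$.

Every limit point of the options chosen by $\theta_j$ is a best option in $\mathcal A_j$. Hence $\sum_jT_j\ge\limsup\ell^\varepsilon$. Fatou's lemma and (7) show that this separate mechanism guarantees at least $\underline R(M)$.

**(2) implies (1).** Let $d_j$ be the metric on $\Theta_j$, and let $f$ be $L$-Lipschitz for the metric $\sum_jd_j$. Take $X_j=\Theta_j$ and $w_j=-L\,d_j$. The mechanism with $x(\theta)=\theta$ and $t=f$ is incentive compatible and has utility $-f$. Since $w\le0$, a separate mechanism that dominates it has $\hat t\le-\hat u\le f$.

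Suppose $F'$ has the same marginals as some $F\in\mathcal F$. Because $\hat t$ is additive across components,
$$\int f\,dF'\ge\int\hat t\,dF'=\int\hat t\,dF\ge\min_{H\in\mathcal F}\int f\,dH.$$
Lipschitz functions are dense in $C(\Theta)$, so no continuous function strictly separates $F'$ from the compact convex set $\mathcal F$. Hence $F'\in\mathcal F$. ∎
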